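# Computing the Bisection Width of a Product Network from Its Factor Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisection width of an interconnection network limits the traffic that its halves can exchange, and much work has gone into expressing the bisection width of a Cartesian product in terms of its factors. For the powers of a connected graph of maximum degree two, which are arrays and tori, closed formulas are known in every dimension. We show that one more link per node makes the problem provably intractable. Given a connected simple graph $G$ of maximum degree three, an integer $d$ in unary and an integer $L$ in binary, it is NEXP-complete to decide whether the power $G^d$ has bisection width at most $L$. Hence, with no complexity assumption, this width cannot be computed in time polynomial in $d$ and the size of $G$. Nor can any method that proves upper or lower bounds through short, efficiently checkable certificates always be exact. The proof forces a minimum bisection to single out one dimension and to evaluate in it a circuit on the remaining coordinates.

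## 1 Introduction

The bisection width is one of the standard measures used to compare topologies for parallel computers and data centers. It counts the links that must be cut to separate a network into halves. When all links have the same speed, it also determines the bisection bandwidth.

Many of these topologies are Cartesian products of small graphs. Their attraction is that a network with $k^d$ nodes can be studied through a factor with only $k$ nodes. The degree, the diameter, the chromatic number and the spectrum of a product all follow directly from those of its factors. The bisection width has been harder to obtain. Even for the torus, the question raised by Leighton [17] waited two decades for the answer of Arjona Aroca and Fernández Anta [3].

It is natural to ask whether better factor parameters would give the bisection width of every product network. In this paper we prove that the general problem is complete for nondeterministic exponential time (NEXP). This holds even when all the factors are the same graph and this graph has maximum degree three.

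### 1.1 Related work

Youssef [24] proposed deriving the properties of product networks from those of their factors. Efe and Fernández [9] bounded the bisection width of a power from below by means of the congestion of its factor. Exact values were found by Nakano [18] for powers of paths and cliques, and by Azizoğlu and Eğecioğlu [4] for all arrays. Arjona Aroca and Fernández Anta [3] gave a lower and an upper bound for arbitrary products, in terms of the normalized congestion and the central cut of the factors. Their bounds meet for tori and for several products of trees.

Other results also suggest that cuts in products are governed by the factors. Chung and Tetali [7] showed that the factors determine the isoperimetric number of a product within a factor of two. Ahlswede and Cai [1] showed that, for a factor with at least three nodes, lexicographic order solves the edge-isoperimetric problem in all powers if it does so in the square. Diskin and Samotij [8] proved an edge-isoperimetric inequality for arbitrary products that is sharp for many cardinalities.

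On the negative side, minimum bisection is NP-complete [12], also for graphs of degree three [5]. This covers the case $d=1$, and we know of no stronger lower bound for Cartesian products. Many NP-complete problems become NEXP-complete when the graph is described by a circuit [11, 20]. A Cartesian power is a much more restrictive description, since an edge changes one coordinate and is independent of all the others. The closest result we know is the NEXP-completeness of the homomorphism problem for direct products of relational structures, due to Willard [23] and sharpened by ten Cate and Dalmau [6]. There, a relation constrains all coordinates at once.

We use several known ideas. Section 3 combines the bitwise encoding of tilings from [6, 23] with the reduction from cliques to partially ordered knapsacks [16]. Picard [21] represented closed sets of a digraph as minimum cuts, and flow networks have been used to simulate circuits since [13]. The way values propagate in Section 5 resembles the majority rule of Gopalan et al. [14] for functions of low sensitivity.

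### 1.2 Contributions

Our main result, Theorem 5, states that deciding whether $BW(G^d)\le L$ is NEXP-complete. The input is a connected simple graph $G$ of maximum degree three, the dimension $d$ in unary, and $L$ in binary. A connected graph of smaller maximum degree is a path or a ring, so the degree bound is best possible, as Table 1 shows.

**Table 1.** Bisection width of $G^d$ for a connected factor with $k\ge 2$ nodes.

| Factor | $k$ even | $k$ odd | Reference |
|---|---|---|---|
| Path | $k^{d-1}$ | $(k^d-1)/(k-1)$ | [18] |
| Ring | $2k^{d-1}$ | $2(k^d-1)/(k-1)$ | [3] |
| Maximum degree three | NEXP-complete | in NEXP | Theorem 5 |

It follows unconditionally that the problem is neither in NP nor in coNP. Thus no refinement of central cuts or of embeddings can always give the exact width, as long as its certificates have polynomial size and can be checked in polynomial time. Unless PSPACE = NEXP, it does not help to solve NP-hard problems on the factor either, and minimum bisections of powers cannot always be described by small circuits.

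The reduction faces two obstacles. The edges of a power do not couple different coordinates, and a bisection obeys only one global constraint, its size. We use that constraint to hold some nodes on the side where they are more expensive. In rare parts of the product these nodes change sides, in a way that reveals which values occur in the other coordinates. The cut can then evaluate a circuit on those values.

Section 2 contains the definitions and the results we quote. Section 3 introduces an intermediate hard problem. Section 4 encodes it in a weighted factor, and Section 5 bounds the bisections of the power of that factor. Section 6 removes the weights and proves the main theorem, and Section 7 lists open problems.

## 2 Definitions

### 2.1 Graphs and bisections

For a set $S$ of nodes of a graph, $\partial S$ is the set of edges with exactly one end in $S$. The *bisection width* of a graph $G$ with $N$ nodes is
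$$BW(G)=\min\{|\partial S| : |S|=\lfloor N/2\rfloor\}.$$
A *weighted graph* has a weight $w(v)>0$ on each node and a capacity $c(e)\ge0$ on each edge. Both are extended to sets by summation. We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise.

### 2.2 Factor and product graphs

**Definition 1.** The *power* $G^d$ has node set $V(G)^d$. Two nodes are adjacent if they differ in exactly one coordinate and their entries in it are adjacent in $G$. If $G$ is weighted, the node $x$ has weight $\prod_j w(x_j)$. The edge that changes $x_i$ to $x_i'$ has capacity $c(x_i,x_i')\prod_{j\ne i}w(x_j)$.

The capacity of this edge, divided by the weight of $x$, is $c(x_i,x'_i)/w(x_i)$. We call this ratio its *relative capacity* at $x$.

**Definition 2.** POWER BISECTION is the problem of deciding whether $BW(G^d)\le L$, given an unweighted graph $G$, an integer $d$ in unary and an integer $L$ in binary.

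### 2.3 Boundaries and tilings

We quote four results. The first two concern the hypercube.

**Theorem 1 (Harper [15]).** Every nonempty set $D$ of nodes of the $n$-dimensional hypercube satisfies $|\partial D|\ge |D|\log_2(2^n/|D|)$.

For $\phi:\{0,1\}^d\to\{-1,1\}$, let $\hat\phi(J)$, $J\subseteq\{1,\dots,d\}$, be its Fourier coefficients. Then $\sum_J\hat\phi(J)^2=1$, and the number of hypercube edges on which $\phi$ changes is $2^{d-1}\sum_J|J|\hat\phi(J)^2$.

**Theorem 2 (Friedgut, Kalai and Naor [10]).** If $\sum_{|J|\ge2}\hat\phi(J)^2\le\varepsilon$, then $\phi$ differs from a Boolean function of at most one coordinate on a fraction $O(\varepsilon)$ of the nodes. The implied constant is absolute.

**Theorem 3 (Alon [2]).** For every sufficiently large $b$, one can construct in time polynomial in $b$ a $12$-regular graph on $b$ nodes whose second eigenvalue is at most $7$. In particular, $|\partial S|\ge\frac52|S|$ whenever $|S|\le b/2$.

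An instance of TILING consists of a set $T$ of tiles, a tile $t_0\in T$, the lists of pairs of tiles that may be horizontally or vertically adjacent, and a positive integer $\sigma$ in binary. It asks whether the $\sigma\times\sigma$ square can be tiled with $t_0$ in the cell $(0,0)$.

**Theorem 4 (see [19, Chapter 20]).** TILING is NEXP-complete.

All our reductions are polynomial-time many-one reductions.

## 3 Closed sets of words

We first express tilings by moves that change one coordinate at a time.

**Definition 3.** A *word system* consists of an integer $n\ge2$, a set of $m$ *letters*, a symmetric and irreflexive *compatibility* relation on the letters, and a set of arcs $a\to a'$ between distinct letters. A *word* is an $n$-tuple of pairwise compatible letters. There is an arc from a word $x$ to a word $x'$ if they differ in exactly one position $i$ and $x_i\to x_i'$. A set of words is *closed* if no arc leaves it.

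**Lemma 1.** Fix a constant $m_0$. From an instance of TILING one can compute in polynomial time a word system with $n\ge28$ and $m\ge\max\{4n^2,m_0\}$, and an integer $0\le K_0\le 2m^n$, with the following property. For each integer $K$ with $K_0\le K<K_0+n!$, there is a closed set of exactly $K$ words if and only if a tiling exists.

*Proof.* Let $\ell\ge13$ be minimal with $\sigma<2^\ell$, and let $n=2\ell+2$. An *item* consists of a cell, given by two $\ell$-bit numbers, and a tile. The items form a product $I=I_1\times\dots\times I_{n-1}$, where $I_{n-1}=T$ and the other factors are $\{0,1\}$.

An ordered pair $(y,y')$ of items is a *conflict* in each of these cases:

- $y$ lies outside the square, or it places a tile other than $t_0$ in $(0,0)$;
- $y$ and $y'$ place different tiles in the same cell;
- $y'$ is immediately to the right of $y$ or above it, and their tiles do not match.

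A tiling exists if and only if there is a set $U$ of $\sigma^2$ items such that $U\times U$ contains no conflict.

A *box* is a set of the form $\{(y,y'):(y_i,y_i')\in R_i\text{ for all }i\}$. The conflicts form a union of $J=O(\ell)$ boxes. To see this, split a comparison with $\sigma-1$ according to the first differing bit, and an increment according to the position where the carry stops.

The complement of a box is a disjoint union of $n-1$ boxes, according to the first $i$ with $(y_i,y_i')\notin R_i$. Decomposing the $J$ complements in this way gives a list $\mathcal P$ of boxes. Every pair of items belongs to at most $J$ members of $\mathcal P$, and it belongs to exactly $J$ if and only if it is not a conflict.

*A first system.* Let $H=nJ\max_i|I_i|^2$. The letters form $n$ groups. Group $i<n$ contains

- *pair letters* $(a,b)$, for $a,b\in I_i$;
- *left letters* $(a,*,j)$ and *right letters* $(*,b,j)$, for $a,b\in I_i$ and $1\le j\le H$.

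The letter $(a,b)$ has arcs to and from every $(a,*,j)$ and every $(*,b,j)$ of its group.

Letters of the same group are incompatible, and letters of two different groups $i,i'<n$ are compatible. The letters of group $n$ are called *modes*:

- Left is compatible with the pair letters and the left letters.
- Right is compatible with the pair letters and the right letters.
- Equal is compatible with the pair letters of the form $(a,a)$.
- For each member of $\mathcal P$ there is a test mode. In group $i$ it is compatible with the pair letters in the relation $R_i$ of that box.

Equal has arcs to and from Left and Right. Every test mode has arcs to Left and to Right.

A word contains one letter of each group, and arcs preserve groups. Hence the digraph of words consists of $n!$ disjoint copies, one for each order of the groups.

Fix one copy and an item $y$. Let $C_y$ consist of the Left words whose first components spell $y$, the Right words whose second components spell $y$, and the Equal word that spells $(y,y)$. This class is closed and strongly connected. Since $n!\le n^{n-1}$, its size satisfies
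$$\omega=2\prod_{i<n}(|I_i|+H)+1>n!\,J\,|I|^2.$$
The remaining words are test words. A test word that spells $(y,y')$ has one arc into $C_y$, one arc into $C_{y'}$, and no other incident arc. All the copies together have fewer than $\omega$ test words.

Put $K_1=\sigma^2\omega+J\sigma^4$, and note that $J\sigma^4<\omega$. A closed set of size $K_1$ must consist of exactly $\sigma^2$ classes and $J\sigma^4$ test words. If it has $k_j$ classes in copy $j$, then it has at most $J\sum_jk_j^2$ test words. Therefore all its classes lie in one copy, and no pair of their items is a conflict. Conversely, a tiling gives such a closed set.

*The final system.* Replace each letter by $n$ twins. Twins of the same letter are incompatible and have arcs to each other in both directions. Twins of different letters inherit their compatibility and their arcs. Each word becomes a strongly connected set of $n^n$ words, so the sizes of the closed sets are multiplied by $n^n$.

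Next add $n$ letters that are compatible only with each other and have no arcs. They create $n!$ isolated words. Finally, add letters that are compatible with nothing until $m\ge\max\{4n^2,m_0\}$.

The sizes of the closed sets are now the numbers $n^nk+i$, where $0\le i\le n!$ and $k$ is the size of a closed set of the first system. Since $n!<n^n$, the number $K_0=n^nK_1$ has the required property. It is at most twice the number of words, so $K_0\le2m^n$. ∎

## 4 A weighted factor graph

Fix a word system given by Lemma 1, with letters $1,\dots,m$ and set of words $\Omega$. Put
$$d=n+1,\qquad W=2m^{13},\qquad \zeta=m^{-4},\qquad \gamma_a=4+a/m\quad(1\le a\le m).$$
Asymptotic notation refers to $m\to\infty$ and is uniform over all systems with $m\ge4n^2$. We take the constant $m_0$ large enough for the estimates below.

We construct a weighted graph $F$ with node set $V$ and total weight $W$. A node of $F^d$ is written $(v,x)$, with $v\in V$ and $x\in V^n$, and $Y_x$ denotes the set of letters that occur in $x$. Every $v\in V$ is given a Boolean function $f_v$ on sets of letters. These functions define the *reference set*
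$$S^*=\{(v,x):f_v(Y_x)=1\}.$$

### 4.1 Nodes and edges

The graph has two *poles* $s$ and $t$, joined by an edge of capacity $W/2$. We set $f_s=1$ and $f_t=0$. Their weights will be close to $W/2$ and are fixed in Section 4.3. All other nodes are called *light*.

Each letter $a$ is a node of weight $1$, with $f_a=1$. It is joined to $s$ by an edge of capacity $\gamma_a$. Two letters are *adjacent* if there is an arc between them in at least one direction. Adjacent letters are joined by an edge of capacity $\zeta$.

The remaining nodes are *auxiliary* and are listed in Table 2. An auxiliary node $v$ has a *bias* $\beta_v$, and it is joined to the poles with capacities
$$c(v,s)=10w(v)+\max\{\beta_v,0\},\qquad c(v,t)=10w(v)+\max\{-\beta_v,0\}.$$
It may also be joined to nodes in earlier rows of the table, which we call its *inputs*.

**Table 2.** Auxiliary nodes. There are nodes $p_a,q_a,r_a$ for every letter $a$, and $\min\emptyset=\infty$.

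| Node | Weight | $f_v(Y)$ | Inputs (capacity) | Bias |
|---|---|---|---|---|
| $p_a$ | $m^9$ | $[\min Y\le a]$ | none | $(\gamma_a+\frac1{2m})m^9$ |
| $q_a$ | $m^7$ | $[\min Y\ge a]$ | none | $-(\gamma_a-\frac1{2m})m^7$ |
| $r_a$ | $m^5$ | $[a\in Y]$ | $p_a$ and $q_a$ ($2m^5$ each) | $2m^5$ |
| gate $g$ | $1$ | $[\sum_{a\in Y}\kappa_a\ge\tau]$ | each $r_a$ ($m\kappa_a$) | $m(\sum_a\kappa_a-2\tau+1)$ |
| $z$ | $1$ | $0$ | each gate $g$ ($\lambda_g/2$) | $\frac12\sum_g\lambda_g-m\binom n2$ |

Each gate has its own integers $0\le\kappa_a\le m$ and $1\le\tau\le m+1$, and a coefficient $0\le\lambda_g\le m$. There will be at most $3m^2$ gates. Consequently,
$$\text{the light nodes have total weight }O(m^{10}),\text{ and the edges other than }st\text{ have total capacity }O(m^{10}).\tag{1}$$

The *pull* on an auxiliary node is
$$\pi_v(Y)=\beta_v+\sum_{u\text{ input of }v}c(u,v)\,(2f_u(Y)-1).$$
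It measures how strongly the poles and the inputs draw $v$ towards the side of $s$.

Both $f_{p_a}$ and $f_{q_a}$ equal $1$ if $\min Y=a$, and otherwise exactly one of them does. This and the table give
$$\pi_{r_a}(Y)=(2+4[\min Y=a])\,m^5,\qquad \pi_g(Y)=m\Big(2\sum_{a\in Y}\kappa_a-2\tau+1\Big).\tag{2}$$
For the node $z$ we write
$$h(Y)=-\pi_z(Y)=m\binom n2-\sum_g\lambda_gf_g(Y).\tag{3}$$

### 4.2 The gates

For adjacent letters let $\delta(a,a')=[a\to a']-[a'\to a]$. There are four kinds of gates.

1. For each compatible pair $\{a,b\}$, a gate tests whether $a,b\in Y$. Its coefficient is $m$.
2. For each letter $a$, a gate tests whether $a\in Y$. Its coefficient is $\gamma_a-\zeta\sum_{a'}\delta(a,a')$, where $a'$ ranges over the letters adjacent to $a$.
3. For each ordered pair $(a,a')$ of adjacent letters, a gate tests whether $a\in Y$ and some letter of $Y\setminus\{a\}$ is incompatible with $a'$. It has $\kappa_a=m$, $\kappa_b=1$ for every $b\neq a$ incompatible with $a'$, all other $\kappa_b=0$, and $\tau=m+1$. Its coefficient is $\zeta(1+\delta(a,a'))$.
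4. There are at most $m^2$ *ballast gates*. Each tests whether $|Y\cap\{1,\dots,k\}|\ge j$ for some $k$ and $j$, and has coefficient $0$.

### 4.3 Balancing the reference set

The ballast gates and the weights of the poles are chosen so that $S^*$ falls short of one half by the amount required in Lemma 1.

**Lemma 2.** One can choose in polynomial time the ballast gates and the weights $w(s),w(t)$ so that $F$ has total weight $W$ and
$$K=W^d/2-w(S^*)$$
is an integer with $K_0\le K<K_0+n!$. The two weights are multiples of $W^{-28}$ and equal $W/2+O(m^{10})$. Moreover, $B=c(\partial S^*)$ can be computed in polynomial time.

*Proof.* Whatever choices we make, the nodes that are not letters will have total weight $W-m$. By inclusion and exclusion, the tuples of $V^k$ whose set of letters is a given $j$-set have total weight
$$e(k,j)=\sum_{i=0}^j(-1)^{j-i}\binom ji(W-m+i)^k.$$

Every $f_v$ is a constant, a threshold function with integer coefficients at most $m$, or the negation of one. Dynamic programming over the letters counts in polynomial time the sets $Y$ that have a given size and given values of a constant number of such linear forms.

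We can therefore compute the total weight $Z$ of the nodes $(v,x)\in S^*$ for which $v$ is light and is not a ballast gate. It is an integer, and $Z=O(m^{10})W^n$. Let $w(s)$ be the largest multiple of $W^{-28}$ for which
$$R=W^d/2-w(s)W^n-Z-K_0\ge0.$$
Then $R$ is an integer, $R<W^{n-28}$, and $w(s)=W/2+O(m^{10})$.

A ballast gate with parameters $k,j$ adds to $w(S^*)$ the integer
$$\Lambda(k,j)=w\{x\in V^n:|Y_x\cap\{1,\dots,k\}|\ge j\}.$$
List these numbers for $j=n,n-1,\dots,28$ and, within each $j$, for $k=j,\dots,m$. The first term is $n!$ and the last is at least $W^{n-28}$. We claim that each term is at most $n+1$ times the previous one.

A $j$-subset of $\{1,\dots,k+1\}$ misses one of $1,\dots,j+1$. By symmetry, $\Lambda(k+1,j)\le(j+1)\Lambda(k,j)$. For the passage from $j+1$ to $j$, where $28\le j<n$, we have
$$\Lambda(j,j)\le n^jW^{n-j}\le(m/2)^{j+1}W^{n-j-1}\le\Lambda(m,j+1).$$
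The first inequality chooses positions for the letters $1,\dots,j$. The second holds because $(m/2n)^j\ge m^{14}\ge W$. The third counts the tuples that begin with $j+1$ distinct letters. This proves the claim.

As long as $R\ge n!$, the list thus contains a term between $R/(n+1)$ and $R$. Add a ballast gate for this term and subtract the term from $R$. After at most $(n+1)n\ln W+1\le m^2$ steps we have $0\le R<n!$, and then $K=K_0+R$. Give $t$ the weight that brings the total to $W$.

It remains to compute $B$. In the first coordinate, an edge $uv$ of $F$ contributes
$$c(u,v)\sum_Y e(n,|Y|)\,[f_u(Y)\ne f_v(Y)].$$
In each of the other coordinates, an edge $uu'$ contributes
$$c(u,u')\sum_vw(v)\sum_Ye(n-1,|Y|)\,[f_v(Y\cup\{u\})\neq f_v(Y\cup\{u'\})],$$
where $f_v$ ignores elements that are not letters. The same dynamic programming evaluates these sums. ∎

Note that $K\le3m^n\le W^n$. Also, $S^*$ cuts copies of the edge $st$ only in the first coordinate. By (1),
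$$B\le\big(W/2+d\cdot O(m^{10})\big)W^n=(1+o(1))\,W^d/2.\tag{4}$$

## 5 Bounds on the bisections of the weighted power

We show that a set of weight $W^d/2$ has a boundary of capacity at least $B$, and that equality is possible exactly when some closed set has $K$ words.

### 5.1 The layer of $z$

The set $S^*$ does not meet the layer $\{z\}\times V^n$. By (3), adding $\{z\}\times A$ to $S^*$ changes the capacity of its boundary by
$$\mathcal E(A)=\sum_{x\in A}w(x)h(Y_x)+c(\partial A),\tag{5}$$
where $\partial A$ is taken in $F^n$.

**Lemma 3.** If $A\subseteq\Omega$, then $\mathcal E(A)\ge0$, with equality if and only if $A$ is closed. For every $A\subseteq V^n$,
$$\mathcal E(A)\ge\mathcal E(A\cap\Omega)+10\,w(A\setminus\Omega).$$

*Proof.* A word $x$ has weight $1$ and satisfies exactly $\binom n2$ gates of the first kind. For $a\in Y_x$, the gate $(a,a')$ of the third kind is satisfied if and only if replacing $a$ by $a'$ does not give a word. Hence $h(Y_x)$ is the sum of the following terms:

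- $-\gamma_a$ for each letter $a$ of $x$;
- $-\zeta$ for each replacement of a letter by an adjacent letter that does not give a word;
- $\zeta\delta(a,a')$ for each replacement of $a$ by an adjacent letter $a'$ that gives a word.

Let $A\subseteq\Omega$. In (5), the terms of the first two types cancel the edges from $A$ to tuples that are not words.

Consider an edge between words $x$ and $x'$ that changes $a$ to $a'$. Since $\delta$ is antisymmetric, its net contribution is zero if both ends or neither end is in $A$. If only $x$ is in $A$, the contribution is $\zeta(1+\delta(a,a'))$. This is positive if $a\to a'$ and zero otherwise, which proves the first statement.

Now let $x\notin\Omega$. Then $Y_x$ contains fewer than $\binom n2$ compatible pairs, so $h(Y_x)\ge m-6n$.

The edges from $x$ to $\Omega$ have total capacity at most $w(x)$. Indeed, if $x$ consists of letters, their capacity is at most $nm\zeta\le1$. Otherwise such edges exist only if $x$ consists of $n-1$ letters and one $s$, and then their capacity is at most $5m\le w(s)$. Therefore
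$$\mathcal E(A)-\mathcal E(A\cap\Omega)\ge(m-6n-1)\,w(A\setminus\Omega)\ge10\,w(A\setminus\Omega).\qquad∎$$

### 5.2 Lower bound

Call the poles and the nodes $p_a,q_a,r_a$ *primary*. We divide the nodes $(v,x)$ of $F^d$ into three types.

- A node is a *root* if $v$ is primary and $x\in\{s,t\}^n$.
- It is *tied* if $x$ contains an auxiliary node.
- Otherwise it is *minor*.

A minor node has a coordinate of weight $1$. Hence the minor nodes have total weight at most
$$d(3m^2+m+1)W^n\le m^3W^n.\tag{6}$$

Given $S\subseteq V^d$, let $D=S\triangle S^*$ and $A=\{x:(z,x)\in S\}$. For a primary node $v$, let $D_v$ be the part of $D$ in the hypercube $\{v\}\times\{s,t\}^n$, and let $\partial_vD_v$ be its boundary within that hypercube. Let $D_{\rm tied}$ be the set of tied nodes of $D$, and let $D'$ be the set of minor nodes of $D$ outside $\{z\}\times\Omega$.

**Lemma 4.** Every $S\subseteq V^d$ satisfies
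$$c(\partial S)-B\ \ge\sum_{v\text{ primary}}\big(c(\partial_vD_v)-6w(D_v)\big)+10\,w(D_{\rm tied})+\frac{w(D')}{4m}+\mathcal E(A\cap\Omega).$$

*Proof.* Let $\epsilon(e)=-1$ if $e\in\partial S^*$, and $\epsilon(e)=1$ otherwise. Then
$$c(\partial S)-B=\sum_{e\in\partial D}\epsilon(e)c(e).$$
We split the edges of $F^d$ into three groups.

The first group consists of the edges inside the layer $\{z\}\times V^n$. They contribute exactly $c(\partial A)$.

The second group consists of the other edges that change a coordinate of $x$ from one pole to the other, or from one auxiliary node to another. They change neither $v$ nor $Y_x$, so they have $\epsilon=1$. They contribute at least $\sum_vc(\partial_vD_v)$.

We orient the remaining edges. A copy of an edge between a pole and a light node points to the light node. A copy of an input edge points away from the input. Copies of $st$ and of edges between letters are oriented arbitrarily. An edge $e$ oriented from $\alpha$ to $\alpha'$ contributes at least
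$$\epsilon(e)c(e)[\alpha'\in D]-c(e)[\alpha\in D],$$
as one sees by checking the four cases. So the third group contributes at least $\sum_{\alpha\in D}w(\alpha)\mu(\alpha)$, where
$$\mu(\alpha)=\frac1{w(\alpha)}\Big(\sum_{e\text{ into }\alpha}\epsilon(e)c(e)-\sum_{e\text{ out of }\alpha}c(e)\Big).$$

For $\alpha=(z,x)$ we have $\mu(\alpha)=h(Y_x)$. These terms and the first group add up to $\mathcal E(A)$, which Lemma 3 bounds as required. It remains to show, outside the layer of $z$, that $\mu\ge-6$ at roots, $\mu\ge10$ at tied nodes, and $\mu\ge1/(4m)$ at minor nodes.

Fix $\alpha=(v,x)$ with $v\ne z$, and put $Y=Y_x$. The edges between letters have total relative capacity at most $dm\zeta$ at $\alpha$. By (1), the edges that change a pole of $\alpha$ into a light node have total relative capacity $O(dm^{-3})$. Together they affect $\mu(\alpha)$ by $O(m^{-2})$. The other terms of $\mu(\alpha)$ are the following.

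(a) Each auxiliary entry of $x$ contributes at least $20$, through its edges to the two poles.

(b) Each entry of $x$ that is a letter $b$ contributes $\gamma_b$, unless replacing this entry by $s$ changes the value of $f_v$. In that case we call the entry *pivotal*, and it contributes $-\gamma_b$.

(c) The first coordinate contributes at least $-1-o(1)$ if $v$ is a pole, and at least $4$ if $v$ is a letter. If $v$ is auxiliary, it contributes $(2f_v(Y)-1)\pi_v(Y)/w(v)$, minus the relative capacity of the input edges that leave $v$. This loss is at most $2/m^2$ for $p_a$ and $q_a$, at most $3/m$ for $r_a$, and at most $m/2$ for a gate.

If $v$ is primary and $Y=\emptyset$, there are no terms (b), and (c) is at least $-5-o(1)$. We claim that in every other case the terms (b) and (c) add up to at least $1/(2m)-O(m^{-2})$.

*Poles and letters.* No entry is pivotal. If $v$ is a pole, then $Y\neq\emptyset$ and (b) gives at least $4$. In both cases the sum exceeds $2$.

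*The node $p_a$, with $Y\ne\emptyset$.* If $\min Y>a$, no entry is pivotal. Then (b) gives at least $\gamma_a+1/m$, while the pull gives $-\gamma_a-1/(2m)$. If $\min Y\le a$, at most one entry is pivotal, and its letter is at most $a$. Then (b) gives at least $-\gamma_a$, while the pull gives $\gamma_a+1/(2m)$.

*The node $q_a$, with $Y\ne\emptyset$.* If $\min Y\ge a$, no entry is pivotal. Then (b) gives at least $\gamma_a$, while the pull gives $-\gamma_a+1/(2m)$. If $\min Y<a$, at most one entry is pivotal, and its letter is less than $a$. Then (b) gives at least $-\gamma_a+1/m$, while the pull gives $\gamma_a-1/(2m)$.

*The node $r_a$, with $Y\ne\emptyset$.* At most one entry is pivotal, and it must equal $a$. We use (2).

- If $a\notin Y$, the terms (b) and the pull give at least $4-2$.
- If $a=\min Y$, they give at least $-5+6$.
- If $a\in Y$ and $a\neq\min Y$, some other letter occurs, and they give at least $4-5+2$.

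*Gates.* By (2), the pull gives at least $m$. The sum is at least $m-m/2-5n\ge1$.

This proves the claim. Roots have $v$ primary and $Y=\emptyset$, minor nodes fall under the claim, and tied nodes gain at least $20$ from (a). The three bounds on $\mu$ follow. ∎

Lemma 4 shows that $S^*$ can be improved only by moving roots. The next lemma shows that the size constraint rules this out.

**Lemma 5.** Suppose that $|w(S)-W^d/2|\le W^n$ and $c(\partial S)\le B$. Then $c(\partial S)=B$. Moreover, after permuting the coordinates and possibly replacing $S$ by its complement, $S=S^*\cup(\{z\}\times A)$ for a closed set of words $A$.

*Proof.* Consider the hypercube $\{s,t\}^d$. Since $w(s)$ and $w(t)$ equal $(1+O(m^{-3}))W/2$, all its node weights and edge capacities equal $(1+o(1))(W/2)^d$. It carries all but a fraction $o(1)$ of the total weight. Hence $S$ contains $(1+o(1))2^{d-1}$ of its nodes and, by (4), cuts at most $(1+o(1))2^{d-1}$ of its edges.

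Let $\phi$ be the $\pm1$-valued indicator of $S$ on this hypercube. Then $\hat\phi(\emptyset)=o(1)$, and
$$\sum_{|J|\ge2}\hat\phi(J)^2\le\sum_J|J|\hat\phi(J)^2-1+\hat\phi(\emptyset)^2\le o(1).$$
By Theorem 2, $\phi$ agrees with a function of one coordinate outside a fraction $o(1)$ of the nodes. That function is not constant, because $\phi$ is nearly balanced.

The hypotheses are invariant under complementation and under permutations of the coordinates. We may therefore assume that the coordinate is the first one and that $s$ is on the side of $S$. Then $|D_s|$ and $|D_t|$ are $o(2^n)$.

Call a primary node $v$ *active* if $|D_v|\ge2^{n-32}$. The poles are not active. In the hypercube $\{v\}\times\{s,t\}^n$, all node weights and edge capacities equal $(1+o(1))w(v)(W/2)^n$. If $v$ is not active, Theorem 1 gives $c(\partial_vD_v)\ge16\,w(D_v)$. Put
$$X=w(D_{\rm tied})+\sum_{v\text{ primary, not active}}w(D_v).$$
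Lemma 4 now gives
$$0\ \ge\ c(\partial S)-B\ \ge\ 10X-6\sum_{v\text{ active}}w(D_v)+\frac{w(D')}{4m}+\mathcal E(A\cap\Omega).\tag{7}$$

Suppose that some node is active. Let $w_0\in\{m^9,m^7,m^5\}$ be the largest weight of an active node, and let $Q$ be the sum of $w(D_v)$ over the active nodes of weight $w_0$. Then
$$Q\ge2^{-33}w_0W^n.$$
The sets $D_v$ of the lighter active nodes have total weight at most $2m\cdot w_0m^{-2}W^n=o(Q)$. By (6), the minor nodes also have total weight $o(Q)$.

All primary nodes of weight $w_0$ have the same value $f_v(\emptyset)$. Thus the nodes counted in $Q$ have either all been added to $S^*$ or all been removed from it. On the other hand,
$$|w(S)-w(S^*)|\le K+W^n\le2W^n=o(Q).$$
Only the nodes counted in $X$ can make up the difference, so $X\ge(1-o(1))Q$. The right-hand side of (7) is then at least $(4-o(1))Q>0$, a contradiction.

Hence no node is active. All terms on the right of (7) are then nonnegative, so they all vanish. It follows that $c(\partial S)=B$, that $D\subseteq\{z\}\times\Omega$, and that $\mathcal E(A)=0$. By Lemma 3, $A$ is closed. ∎

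### 5.3 Upper bound

**Lemma 6.** If $A$ is a closed set of $K$ words, then $S=S^*\cup(\{z\}\times A)$ satisfies $w(S)=W^d/2$ and $c(\partial S)=B$.

*Proof.* Each added node has weight $1$, so the first equality follows from Lemma 2. The second follows from (5) and Lemma 3. ∎

## 6 Bisection width of powers of graphs of degree three

We now replace each node of $F$ by a well-connected cluster whose size is proportional to its weight.

### 6.1 The factor graph

**Lemma 7.** Let $b$ be sufficiently large and let $p\le2^{-162}b$. One can construct in polynomial time a connected simple graph with $13b$ nodes and maximum degree three, together with $p$ nodes of degree two called *ports*, such that every set $C$ of at most half of the nodes satisfies
$$|\partial C|\ge|C|/80+\operatorname{ports}(C).$$
Here $\operatorname{ports}(C)$ is the number of ports in $C$.

*Proof.* Take the graph of Theorem 3 and replace each node by a ring of $13$ nodes. Twelve of them receive one of the original edges each, and the last one is spare. A ball of radius $160$ has fewer than $2^{162}$ nodes. We can thus choose greedily $p$ spare nodes at pairwise distances greater than $160$. These are the ports.

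Suppose that $C$ contains $i$ rings entirely and splits $j$ others. Each split ring contains at least two edges of $\partial C$. At least $\frac52i$ edges leave the $i$ full rings, and at most $12j$ of them end in split rings. Hence
$$|\partial C|\ge2j+\max\{0,\tfrac52i-12j\}.$$
This gives $j\le\frac12|\partial C|$ and $i\le\frac{12}5|\partial C|$, so
$$|C|\le13(i+j)\le40|\partial C|.\tag{8}$$
It also gives $|\partial C|\ge2$ when $C\ne\emptyset$.

We next show that $|\partial C|\ge2\operatorname{ports}(C)$. Both sides are additive over the components of the subgraph induced by $C$, so we may assume that $C$ is connected. If it has at most one port, we are done. If it has $k\ge2$ ports, each of them starts a path of $80$ nodes in $C$, and these paths are disjoint. Then $|C|\ge80k$, and (8) gives $|\partial C|\ge2k$.

Averaging this bound with $|\partial C|\ge|C|/40$ proves the lemma. ∎

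Let $\Delta=2m^4W^{28}$, which is a common denominator of all the weights and capacities of $F$, and let $M=2^{162}\Delta W$. We build the unweighted graph $G$ as follows.

- Replace each node $v$ of $F$ by a *cluster* from Lemma 7, with $b=Mw(v)$ and $p=\Delta\sum_{e\ni v}c(e)$. The lemma applies because $p\le\Delta W$ and $w(v)\ge1$.
- Replace each edge $uv$ by $\Delta c(u,v)$ edges between ports of the two clusters, using every port once.

The graph $G$ is connected and simple and has maximum degree three. Its number of nodes, $13MW$, is even and polynomial in $m$. Put $N=(13MW)^d$ and $\Theta=\Delta(13M)^{d-1}$.

A set $S\subseteq V^d$ determines a set $U_S$ of nodes of $G^d$, namely the union of the corresponding products of clusters. It satisfies
$$|U_S|=(13M)^d\,w(S),\qquad|\partial U_S|=\Theta\,c(\partial S).\tag{9}$$

### 6.2 Bounds on the bisection width

A bisection of $G^d$ need not respect the clusters. To handle this, we replace the size constraint by a penalty. For any set $U$ of nodes of $G^d$, let
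$$\Phi(U)=|\partial U|+\tfrac1{1000}\big||U|-N/2\big|.$$

**Lemma 8.** Every set that minimizes $\Phi$ has the form $U_S$.

*Proof.* Let $U$ be a minimizer and fix a dimension $i$. Choose a uniformly random representative in each cluster. Let $U'$ contain a node if and only if $U$ contains the node obtained from it by replacing the $i$-th coordinate with the representative of its cluster.

Each slice of $U$ orthogonal to dimension $i$ is thereby replaced by a random slice of the same cluster. The expected number of cut edges in the other dimensions is therefore unchanged.

Now consider one copy of $G$ along dimension $i$ and one cluster in that copy. The set $U$ divides the cluster into two parts. Let $C$ be a smallest one, possibly empty. The set $U'$ cuts no edge inside the cluster, which by Lemma 7 saves at least $|C|/80+\operatorname{ports}(C)$ edges.

A node of the cluster outside $C$ changes sides with probability $|C|/(13b)$. In expectation, at most $2|C|$ nodes of the cluster change sides, and at most $\operatorname{ports}(C)+|C|/1000$ of its ports do. Each port that changes sides adds at most one cut edge between clusters. Each node that changes sides adds at most $1/1000$ to the penalty.

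Summing over all copies and clusters,
$$\mathbb E\,\Phi(U')\le\Phi(U)-\Big(\frac1{80}-\frac3{1000}\Big)\sum|C|.$$
Since $U$ is a minimizer, all the sets $C$ are empty. This holds in every dimension, so $U$ is a union of products of clusters. ∎

The main theorem follows from these lemmas.

**Theorem 5.** POWER BISECTION is NEXP-complete, even for connected simple graphs $G$ of maximum degree three with an even number of nodes.

*Proof.* Since $d$ is given in unary, a nondeterministic machine can write down $G^d$, guess a bisection and count its edges in exponential time.

For hardness, start from an instance of TILING. Construct the word system, the graphs $F$ and $G$, and the integer $L=\Theta B$. This takes polynomial time by Lemmas 1, 2 and 7. By Lemmas 1 and 2, it suffices to show that $BW(G^d)\le L$ if and only if there is a closed set of $K$ words.

If such a set exists, Lemma 6 and (9) give a bisection that cuts exactly $L$ edges.

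Conversely, suppose that $BW(G^d)\le L$. Then the minimum of $\Phi$ is at most $L$. By Lemma 8 and (9), some $S\subseteq V^d$ satisfies
$$c(\partial S)+\frac{13M}{1000\Delta}\,\big|w(S)-W^d/2\big|\le B.\tag{10}$$
The coefficient in (10) is at least $W$, and $B\le W^d$ by (4). Hence $|w(S)-W^d/2|\le W^n$, and Lemma 5 applies.

It gives $c(\partial S)=B$, so (10) forces $w(S)=W^d/2$. It also gives, up to the stated symmetries, $S=S^*\cup(\{z\}\times A)$ with $A$ a closed set of words. Then $|A|=W^d/2-w(S^*)=K$. ∎

In the corollaries, $G$ ranges over the connected simple graphs of maximum degree three. Unless stated otherwise, "polynomial" means polynomial in $|V(G)|+d$.

A *certificate system for upper bounds* is a polynomial-time verifier that receives $(G,d,L)$ and a certificate of polynomial length, and that accepts only if $BW(G^d)\le L$. Systems for lower bounds are defined in the same way with $BW(G^d)\ge L$. A system is *exact* if it has a certificate for $L=BW(G^d)$ for all $G$ and $d$.

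**Corollary 1.** There is no exact certificate system for upper bounds, and there is none for lower bounds. In particular, $BW(G^d)$ cannot be computed in polynomial time.

*Proof.* An exact system for upper bounds would put the problem of Theorem 5 in NP. Then NP = NEXP, contrary to the nondeterministic time hierarchy theorem [22]. An exact system for lower bounds would give NP ⊆ NEXP ⊆ coNP. Then NP = coNP, and again NP = NEXP. ∎

**Corollary 2.** Assume that PSPACE ≠ NEXP. Then $BW(G^d)$ cannot be computed in polynomial space. This remains true with access to factor parameters computable in polynomial space, such as the central cut or the minimum boundary of a set of each size. Moreover, for every polynomial bound, some power $G^d$ has no minimum bisection whose side can be recognized by a Boolean circuit within that size bound.

*Proof.* The first two statements follow directly from Theorem 5. If small circuits always existed, we could enumerate them and count, for each one, the nodes it accepts and the edges it cuts. This would compute $BW(G^d)$ in polynomial space. ∎

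**Corollary 3.** Unless EXP = NEXP, $BW(G^d)$ cannot be computed even in time polynomial in the number of nodes of $G^d$.

*Proof.* That number is at most exponential in the length of the input. ∎

With duplex links of a common speed, the bisection bandwidth is a fixed multiple of the bisection width. The three corollaries therefore apply to the bandwidth as well.

## 7 Conclusions

We have determined the complexity of obtaining the exact bisection width of a product network from its factor. For connected factors of maximum degree two there is a closed formula. For maximum degree three the decision problem is NEXP-complete. Efficient exact methods, such as those for arrays and tori, must therefore depend on special properties of the factor.

The result concerns the exact value, with both the factor and the dimension in the input. The factors we construct are large and artificial, and the proof gives no hardness of approximation within any fixed ratio. It would be interesting to know whether the problem remains hard when the factor is a tree, a planar graph or a vertex-transitive graph. We also do not know whether there is one fixed factor $G$ for which $BW(G^d)$ is hard to compute as a function of $d$.
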